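\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{trace}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multitask diffusion with common latent representations:\\
a one-node stability proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents whose tasks overlap in a known subspace can cooperate by averaging their
estimates in that subspace only. Chen, Richard and Sayed proposed two diffusion
LMS algorithms of this kind, and proved their stability in the mean for doubly
stochastic combination matrices. This work gives a simpler proof. It consists of
one inequality, written at the node that contributes the largest vector to the
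average. The proof treats both algorithms at once, retains the whole step-size
range, and holds for every left-stochastic matrix. We also give short proofs of
the mean-square results of the same authors, so that every theorem of their
analysis is recovered.
\end{abstract}

\section{Introduction}

Adaptive networks are collections of agents that learn from streaming data and
consult their neighbors while doing so. In diffusion strategies, each agent
alternates between a stochastic gradient step and a weighted average over its
neighborhood~\cite{Sayed}. Averaging entire estimates is natural in single-task
problems, where all agents seek the same parameter vector. In multitask problems
it causes a bias~\cite{CRS15}, and cooperation has to reflect what the tasks have
in common.

Chen, Richard and Sayed~\cite{CRS17}, following a preliminary study with
Hero~\cite{CRHS}, considered tasks that agree in a known latent subspace. Their
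two algorithms average the components in this subspace and leave the orthogonal
components untouched. Theorems~1 and~2 of~\cite{CRS17} state that, with a doubly
stochastic combination matrix, these algorithms converge in the mean for every
step size at which the isolated nodes do. Theorems~3 and~4 and Corollary~1 there
describe their mean-square behavior.

Existing stability proofs work with the network as a whole. For single-task
diffusion, stability is known for all left-stochastic
matrices~\cite[Th.~1]{TuSayed}, because averaging does not increase the block
maximum norm~\cite{Sayed}. This property is lost when only a subspace is
averaged. In~\cite{Plata}, where global and local parameters are stacked, a block
maximum norm over smaller blocks leads to step-size conditions under an
additional assumption (A4 there). The proof in~\cite{CRS17} bounds the Euclidean
norm of the network combination operator instead. It applies Jensen's inequality
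at each node, sums over the nodes, exchanges the two sums by double
stochasticity, and then bounds the spectral radius by a product of norms. The
later work~\cite{Nassif} covers general subspace constraints and costs through a
Jordan decomposition. It needs sufficiently small step sizes, and its conditions
again impose double stochasticity in the present setting.

This paper shows that no network-wide estimate is needed. Its contributions are
the following:
\begin{itemize}
\item We prove Theorems~1 and~2 of~\cite{CRS17} by reading the eigenvalue
equation at a single node. No norm is placed on the network vector, and double
stochasticity is not used. The result therefore also covers the uniform weights
$a_{\ell k}=1/|\mathcal N_k|$ in the simulations of~\cite{CRS17}, which in
general are only left-stochastic. Inspecting an extremal entry of an eigenvector
is the classical device behind Gershgorin's theorem~\cite[Sec.~6.1]{HJ}. The
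point here is which quantity to maximize: the \emph{shared} component,
\emph{after} adaptation.
\item We obtain Theorems~3 and~4 and Corollary~1 of~\cite{CRS17} without the
convolution sums used there. This part streamlines the original argument by
propagating the second moment forward in time, as is classical for stand-alone
LMS filters~\cite{FW}.
\end{itemize}

Section~II recalls the model and the algorithms. Section~III contains the
proofs, which rely on no result of~\cite{CRS17}. Section~IV gives examples and
two by-products, and Section~V concludes.

\medskip
\noindent\textbf{Notation.} Transposition, conjugation and conjugate transposition
are written $X^\top$, $\overline X$ and $X^*$. The symbol $\|\cdot\|$ stands for
the Euclidean norm and the matrix norm it induces, $\rho(\cdot)$ for the spectral
radius, and $\otimes$ for the Kronecker product. The operators $\col$ and $\vc$
stack vectors and matrix columns, respectively. For $\sigma=\vc(\Sigma)$, we
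write $\|v\|_\sigma^2=v^*\Sigma v=(v\otimes\overline v)^\top\sigma$.

\section{Problem formulation and algorithms}

\subsection{Data model}

At time $n$, each node $k\in\{1,\dots,N\}$ observes a $1\times L$ complex
regressor $x_{k,n}$ and the scalar
\begin{equation}\label{eq:model}
d_k(n)=x_{k,n}w_k^o+z_k(n),
\end{equation}
where $w_k^o$ is unknown. We work under the independence assumption used
in~\cite{CRS17}.

\begin{assumption}[Independent data]\label{as}
The tuples $(x_{1,n},\dots,x_{N,n})$ are i.i.d.\ over time, with
$R_{x,k}=\E\{x_{k,n}^*x_{k,n}\}>0$. The tuples $(z_1(n),\dots,z_N(n))$ are
i.i.d.\ over time, have zero mean and finite variances, and are independent of
the regressors.
\end{assumption}

The common latent subspace is the range of a known matrix $\Theta$ with full
column rank, and the columns of $\Theta_\perp$ are a basis of its orthogonal
complement. Let $P$ and $P_\perp=I-P$ be the orthogonal projections onto these
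two subspaces. The algorithms are designed for the case where the vectors
$Pw_k^o$ are equal or close, but the analysis holds for arbitrary $w_k^o$.

\subsection{Diffusion strategies}

Let $A=[a_{\ell k}]$ be left-stochastic, that is, $a_{\ell k}\ge0$ and
$\sum_\ell a_{\ell k}=1$, with $a_{\ell k}=0$ when $\ell$ is outside the
neighborhood $\mathcal N_k$. Starting from arbitrary deterministic vectors
$w_{k,0}$, the nodes run
\begin{align}
\psi_{k,n}&=(I-\mu\eta P_\perp)w_{k,n-1}
   +\mu S x_{k,n}^*\big[d_k(n)-x_{k,n}w_{k,n-1}\big],\label{eq:adapt}\\
w_{k,n}&=\sum_{\ell}a_{\ell k}P\psi_{\ell,n}+P_\perp\psi_{k,n}.\label{eq:combine}
\end{align}
Algorithm~1 of~\cite{CRS17} has $\eta=0$ and
$S=\Theta\Theta^*+\Theta_\perp\Theta_\perp^*$. Its stability theorem assumes
that the columns of $[\Theta\ \Theta_\perp]$ are orthonormal, so that $S=I$.
Algorithm~2 has $S=I$ and a leakage parameter $\eta>0$, called $\eta_2$ there.

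\section{Stability and performance analyses}

Let $w^o=\col\{w_k^o\}$ and $v_n=\col\{w_k^o-w_{k,n}\}$. Define
\begin{equation}
C=A^\top\otimes P+I_N\otimes P_\perp,\qquad
D_{k,n}=I-\mu\big(Sx_{k,n}^*x_{k,n}+\eta P_\perp\big).
\end{equation}
Substituting \eqref{eq:model} into \eqref{eq:adapt}--\eqref{eq:combine} gives
\begin{equation}\label{eq:v}
v_n=B_nv_{n-1}-\mu g_n-r,
\end{equation}
where
\begin{equation}
B_n=C\diag\{D_{k,n}\},\quad
g_n=C\col\{Sx_{k,n}^*z_k(n)\},\quad
r=(C-I-\mu\eta\,I_N\otimes P_\perp)w^o.
\end{equation}

\subsection{Analysis in the mean}

Write $m_n=\E\{v_n\}$, $D_k=\E\{D_{k,n}\}$ and $B=\E\{B_n\}=C\diag\{D_k\}$. Since
$B_n$ is independent of $v_{n-1}$ and $g_n$ has zero mean,
\begin{equation}\label{eq:m}
m_n=Bm_{n-1}-r.
\end{equation}

\begin{theorem}[Stability in the mean]\label{th:mean}
Let Assumption~\ref{as} hold, let $S=I$ and $\eta\ge0$, and let $A$ be any
left-stochastic matrix. Then $\rho(B)\le\max_k\|D_k\|$. In particular, if
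\begin{equation}\label{eq:step}
0<\mu<\frac{2}{\max_k\lambda_{\max}(R_{x,k}+\eta P_\perp)},
\end{equation}
then $\rho(B)<1$, and $m_n$ converges to $m_\infty=-(I-B)^{-1}r$ from every
initial condition.
\end{theorem}

\begin{IEEEproof}
Let $Bh=\lambda h$ with $h=\col\{h_\ell\}\ne0$, and put $y_\ell=D_\ell h_\ell$.
Among the nodes with $h_k\neq0$, choose one that maximizes $\|Py_k\|$. Nodes with
$h_\ell=0$ have $y_\ell=0$, so no vector $Py_\ell$, and hence no average of these
vectors, is longer than $Py_k$. The $k$th block of the eigenvalue equation
therefore gives
\begin{equation}\label{eq:key}
|\lambda|^2\|h_k\|^2
=\Big\|\sum_\ell a_{\ell k}Py_\ell\Big\|^2+\|P_\perp y_k\|^2
\le\|Py_k\|^2+\|P_\perp y_k\|^2
=\|D_kh_k\|^2 .
\end{equation}
Thus $|\lambda|\le\|D_k\|$. Under \eqref{eq:step}, the Hermitian matrix
$D_k=I-\mu(R_{x,k}+\eta P_\perp)$ has its eigenvalues in $(-1,1)$. Hence
$\rho(B)<1$ and $m_n-m_\infty=B^n(m_0-m_\infty)\to0$.
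\end{IEEEproof}

For doubly stochastic $A$, the cases $\eta=0$ and $\eta=\eta_2$ are Theorems~1
and~2 of~\cite{CRS17}. Since $P_\perp\le I$, the simpler condition
$0<\mu<2/(\eta+\max_k\lambda_{\max}(R_{x,k}))$ given there implies
\eqref{eq:step}.

\subsection{Analysis in the mean square}

As in~\cite{CRS17}, this subsection concerns a general recursion of the
form~\eqref{eq:v}. We only require the pairs $(B_n,g_n)$ to be i.i.d.\ and square
integrable, with $\E\{g_n\mid B_n\}=0$. Set
\begin{equation}
K=\E\{B_n^\top\otimes B_n^*\},\qquad G=\E\{g_ng_n^*\}.
\end{equation}
Both algorithms qualify when the regressors have finite fourth moments, which is
what makes $K$ finite. The analysis in~\cite{CRS17} also uses the approximation
$K\approx B^\top\otimes B^*$ for small step sizes. It amounts to replacing $B_n$
by the constant $B$ in~\eqref{eq:v}, which gives another recursion in our class.
The statements below thus hold for both the exact and the approximate model. In
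the latter, $\rho(K)=\rho(B)^2$.

Let $q_n=\E\{v_n\otimes\overline{v_n}\}$, so that
$\E\{\|v_n\|_\sigma^2\}=q_n^\top\sigma$. The mean-square deviation (MSD) is
$\zeta_n=\frac1N\E\{\|v_n\|^2\}=\frac1Nq_n^\top\vc(I)$. Take the Kronecker product
of \eqref{eq:v} with its conjugate. The terms containing $g_n$ exactly once have
zero mean, and $B_n$ is independent of $v_{n-1}$. Hence
\begin{equation}\label{eq:q}
q_n=K^\top q_{n-1}+s_{n-1},
\end{equation}
where
\begin{equation}\label{eq:s}
s_n=\mu^2\vc(G^\top)+r\otimes\overline r
   -(Bm_n)\otimes\overline r-r\otimes\overline{Bm_n}.
\end{equation}
For Hermitian $\Sigma$, we have
$s_n^\top\sigma=\mu^2\tr(\Sigma G)+r^*\Sigma r-2\operatorname{Re}\{r^*\Sigma Bm_n\}$.
This is the driving term of the variance relation in~\cite{CRS17}. In
\eqref{eq:s}, we have only written out the conjugations needed for complex data.

\begin{theorem}[Mean-square stability and steady-state MSD]\label{th:ms}
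Suppose that $\rho(B)<1$ and $\rho(K)<1$, and let $s_\infty$ be \eqref{eq:s}
evaluated at $m_\infty=-(I-B)^{-1}r$. Then, from every initial condition, $q_n$
converges to $q_\infty=(I-K^\top)^{-1}s_\infty$. Thus every weighted mean-square
error has a finite limit, and
\begin{equation}
\zeta_\infty=\frac1N\,s_\infty^\top(I-K)^{-1}\vc(I).
\end{equation}
Conversely, if $q_n$ has a finite limit that is the same for all
$v_0\in\mathbb C^{LN}$, then $\rho(K)<1$.
\end{theorem}

\begin{IEEEproof}
Put $\delta_n=m_n-m_\infty$. Subtracting the fixed point from \eqref{eq:m}
and~\eqref{eq:q} gives
\begin{equation}
\begin{bmatrix}q_n-q_\infty\\ \delta_n\\ \overline{\delta_n}\end{bmatrix}
=\begin{bmatrix}
K^\top&-B\otimes\overline r&-r\otimes\overline B\\
0&B&0\\
0&0&\overline B
\end{bmatrix}
\begin{bmatrix}q_{n-1}-q_\infty\\ \delta_{n-1}\\ \overline{\delta_{n-1}}\end{bmatrix}.
\end{equation}
This triangular matrix has spectral radius $\max\{\rho(K),\rho(B)\}<1$, so
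$q_n\to q_\infty$.

For the converse, write $q_n(v)$ for the moment obtained from $v_0=v$. Since
$s_n$ is a real-affine function of $v_0$, \eqref{eq:q} gives
$2(K^\top)^n(v\otimes\overline v)=q_n(v)+q_n(-v)-2q_n(0)\to0$. The vectors
$v\otimes\overline v$ span the whole space by polarization, so $K^n\to0$.
\end{IEEEproof}

The direct part is Theorem~3 of~\cite{CRS17} together with its Corollary~1. We
included the converse because the stability of $K$ is worded there as a
requirement, although only its sufficiency is proved.

\begin{theorem}[Transient MSD]\label{th:tr}
Let $\sigma=\vc(I)$. Starting from $\zeta_0=\frac1N\|v_0\|^2$ and $\gamma_0=0$,
we have, for $n\ge1$,
\begin{align}
\zeta_n&=\zeta_{n-1}+\frac1N\Big[(\gamma_{n-1}+s_{n-1})^\top\sigma
   -\|v_0\|^2_{(I-K)K^{n-1}\sigma}\Big],\label{eq:zeta}\\
\gamma_n&=K^\top\gamma_{n-1}+(K-I)^\top s_{n-1}.\label{eq:gamma}
\end{align}
\end{theorem}

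\begin{IEEEproof}
The sequence $q_n-(K^\top)^nq_0$ starts at zero and obeys \eqref{eq:q}. Its
product with $(K-I)^\top$ therefore obeys \eqref{eq:gamma} and equals $\gamma_n$.
Consequently,
\begin{equation}
q_n-q_{n-1}=(K-I)^\top q_{n-1}+s_{n-1}
=\gamma_{n-1}+s_{n-1}-\big[(I-K)K^{n-1}\big]^\top q_0 .
\end{equation}
Transposing and multiplying by $\sigma/N$ yields \eqref{eq:zeta}.
\end{IEEEproof}

This is Theorem~4 of~\cite{CRS17}, with the factor $1/N$ kept outside $\sigma$.
All the theorems of~\cite{CRS17} are now proved.

\section{Examples and extensions}

Nothing in this section is needed for the proofs above. Below, $e_1,e_2$ is the
standard basis of $\mathbb C^2$, and the \emph{two-node network} has $N=L=2$,
$P=\diag\{1,0\}$ and all $a_{\ell k}=1/2$.

\subsection{Comparison with norm arguments}

Neither of the usual norms yields Theorem~\ref{th:mean}. In the two-node network,
$C$ maps $\col\{e_1,e_2\}$ to a vector whose second block is $\frac12e_1+e_2$, so
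$C$ can increase the block maximum norm $\max_k\|h_k\|$. Next, let $A$ be
left-stochastic but not doubly stochastic, and let $\mathbf 1$ be the all-one
vector. The entries of $A\mathbf 1$ sum to $N$ and are not all equal, so
$\|A\mathbf 1\|>\|\mathbf 1\|$. Since
$C^*(\mathbf 1\otimes\theta)=A\mathbf 1\otimes\theta$ for $\theta$ in the range
of $P$, we get $\|C\|>1$ whenever $P\ne0$. As $B\to C$ when $\mu\to0$, in each
case the corresponding norm of $B$ exceeds one for small $\mu$, although
$\rho(B)<1$.

\subsection{Non-orthonormal bases}

Let $\eta=0$, and let $S>0$ commute with $P$, as
$\Theta\Theta^*+\Theta_\perp\Theta_\perp^*$ always does. For the inner product
$a^*S^{-1}b$, the ranges of $P$ and $P_\perp$ are still orthogonal, and
$SR_{x,k}$ is self-adjoint and positive definite. Reading the proof of
Theorem~\ref{th:mean} in this inner product gives stability in the mean for
\begin{equation}
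0<\mu<\frac{2}{\max_k\lambda_{\max}(SR_{x,k})}.
\end{equation}
This covers Algorithm~1 with arbitrary bases. The commutation hypothesis cannot
simply be dropped, although an informal remark in~\cite[Sec.~III-A]{CRS17} allows
any $S>0$. In the two-node network, take
\begin{equation}
S=\begin{bmatrix}5&2\\2&1\end{bmatrix},\qquad
R_{x,1}=R_{x,2}=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.
\end{equation}
Then $D_ke_2=8\mu e_1+(1+3\mu)e_2$, so $\col\{e_2,-e_2\}$ is an eigenvector of
$B$ with eigenvalue $1+3\mu$. The mean recursion is unstable for every $\mu>0$.

\subsection{An explicit mean-square condition}

The choice of node in \eqref{eq:key} also controls the exact matrix $K$. Here we
use the Perron--Frobenius theorem for cones~\cite[Ch.~1]{BP}: if a linear map of
a finite-dimensional real space preserves a closed, pointed, convex cone with
nonempty interior, then its spectral radius is an eigenvalue with an eigenvector
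in that cone.

\begin{corollary}
In the setting of Theorem~\ref{th:mean}, assume that the regressors have finite
fourth moments, and let $\kappa=\max_k\|\E\{D_{k,n}^*D_{k,n}\}\|$. Then
$\rho(B)^2\le\kappa$ and $\rho(K)\le\kappa$. The network is thus mean-square
stable whenever $\kappa<1$.
\end{corollary}

\begin{IEEEproof}
Jensen's inequality gives $\|D_k\|^2\le\kappa$, and the first bound follows from
Theorem~\ref{th:mean}. The map $Q\mapsto\E\{B_nQB_n^*\}$ has matrix $K^\top$ in
the coordinates $\vc(Q^\top)$. Its restriction to the Hermitian matrices has the
same spectral radius, because their complexification is the space of all
matrices, and it preserves the positive semi-definite cone. Hence
$\E\{B_nQB_n^*\}=\rho(K)Q$ for some nonzero $Q\ge0$. Take a random vector $h$,
independent of the data, with $\E\{hh^*\}=Q$, and put $y_\ell=D_{\ell,n}h_\ell$.
Choose $k$ as in Theorem~\ref{th:mean}, now with the norm
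$(\E\|\cdot\|^2)^{1/2}$. The inequality in \eqref{eq:key} gives
\begin{equation}
\rho(K)\,\E\|h_k\|^2=\E\|(B_nh)_k\|^2\le\E\|D_{k,n}h_k\|^2\le\kappa\,\E\|h_k\|^2,
\end{equation}
and $\E\|h_k\|^2>0$.
\end{IEEEproof}

For instance, with $\eta=0$ and zero-mean circular Gaussian regressors,
$\E\{D_{k,n}^*D_{k,n}\}=I-2\mu R_{x,k}+\mu^2\big(R_{x,k}^2+\tr(R_{x,k})R_{x,k}\big)$.
Mean-square stability then holds, with no approximation of $K$, for
$0<\mu<2/\max_k\big(\lambda_{\max}(R_{x,k})+\tr(R_{x,k})\big)$.

\section{Conclusion and perspectives}

Averaging in a common subspace cannot lengthen the vector of the node whose
shared component is the largest. Applied to an eigenvector, this observation
proves the mean stability theorems of~\cite{CRS17} for all left-stochastic
weights, and the mean-square theorems follow from one moment recursion. The
argument uses the fact that a single subspace is averaged. When several subspaces
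are averaged with different weights, their largest components may sit at
different nodes, and a further idea would be needed.

\begin{thebibliography}{10}

\bibitem{Sayed}
A.~H. Sayed, ``Diffusion adaptation over networks,'' in \emph{Academic Press
Library in Signal Processing}, vol.~3. Elsevier, 2014. arXiv:1205.4220.

\bibitem{CRS15}
J.~Chen, C.~Richard, and A.~H. Sayed, ``Diffusion LMS over multitask networks,''
\emph{IEEE Trans. Signal Process.}, vol.~63, 2015. arXiv:1404.6813.

\bibitem{CRS17}
J.~Chen, C.~Richard, and A.~H. Sayed, ``Multitask diffusion adaptation over
networks with common latent representations,'' \emph{IEEE J. Sel. Topics Signal
Process.}, vol.~11, 2017. arXiv:1702.03614.

\bibitem{CRHS}
J.~Chen, C.~Richard, A.~O. Hero, and A.~H. Sayed, ``Diffusion LMS for multitask
problems with overlapping hypothesis subspaces,'' in \emph{Proc. IEEE MLSP}, 2014.

\bibitem{TuSayed}
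S.-Y. Tu and A.~H. Sayed, ``Diffusion strategies outperform consensus strategies
for distributed estimation over adaptive networks,'' \emph{IEEE Trans. Signal
Process.}, vol.~60, 2012. arXiv:1205.3993.

\bibitem{Plata}
J.~Plata-Chaves, N.~Bogdanovi\'c, and K.~Berberidis, ``Distributed
diffusion-based LMS for node-specific adaptive parameter estimation,''
\emph{IEEE Trans. Signal Process.}, vol.~63, 2015. arXiv:1408.3354.

\bibitem{Nassif}
R.~Nassif, S.~Vlaski, and A.~H. Sayed, ``Adaptation and learning over networks
under subspace constraints---Part~I: Stability analysis,'' \emph{IEEE Trans.
Signal Process.}, vol.~68, 2020. arXiv:1905.08750.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\bibitem{FW}
A.~Feuer and E.~Weinstein, ``Convergence analysis of LMS filters with
uncorrelated Gaussian data,'' \emph{IEEE Trans. Acoust., Speech, Signal
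Process.}, vol.~33, 1985.

\bibitem{BP}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical
Sciences}. SIAM, 1994.

\end{thebibliography}

\end{document}
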